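\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\xb}{{\bm{x}}}
\newcommand{\betab}{{\bm{\beta}}}
\newcommand{\thetab}{{\bm{\theta}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Modes of a Semiparametric Skewed Error Distribution and Modal Accelerated Failure Time Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skew-normal scale mixtures with an unspecified latent distribution have been proposed as a model for asymmetric unimodal errors in accelerated failure time regression, and as a basis for modal regression. We ask how many modes such a density can have when its scales lie in an interval $[\ell,L]$. For zero slant the answer is one. For every nonzero slant, we show that the maximal number of modes has exact order $R=L/\ell$. In fact, when the slant is positive, any odd number of positive points $y_j$, with repetitions allowed, can be prescribed as the complete list of critical points. Up to constant factors, it is necessary and sufficient that the scales extend from $(\sum y_j^{-2})^{-1/2}$ to $(\sum y_j^{2})^{1/2}$. As a consequence, even over the unimodal members of the model, the minimax risk for the modal intercept is $n^{-1/(2q)+o(1)}$, where $q$ is an integer of order $R$. The maximum likelihood estimator attains this exponent under right censoring.
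\end{abstract}

\section{Introduction}\label{sec1}

The accelerated failure time (AFT) model is a linear regression model for a log failure time that may be censored. Fitting it by maximum likelihood requires a family of error distributions. \citet{SK23} used Gaussian scale mixtures with an unspecified latent distribution. This family is infinite dimensional, but all of its members are symmetric and unimodal. To cover asymmetric unimodal errors, \citet{OLKS24} replaced the Gaussian kernel by the skew-normal kernel and obtained the semiparametric skew-normal scale mixture (SSNSM) model. They closed their paper by suggesting modal regression with SSNSM errors. The same family has since been used for the alternative distribution in multiple testing \citep{OM26}.

Modal regression requires a well determined mode, and the modes of this family are understood only in special cases. The skew-normal density is log-concave \citep{A85}. \citet{AR12} gave sufficient conditions for a skew-symmetric density to be unimodal. They and \citet{C12} independently proved that the multivariate skew-$t$ density is unimodal. For general scale mixtures, \citet[Section 5]{C12} derived the equation for the mode and left the uniqueness of its solution open. Components with different scales peak at different points, so one may expect several modes. Giving each mode its own component, at geometrically separated scales, suggests a count that is logarithmic in the ratio $R$ of the largest scale to the smallest.

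More is known for Gaussian mixtures with varying means. Bounds in terms of the number of components and the dimension are studied by \citet{AEH20}, \citet{N26} and \citet{AR26}. The closest results concern unit-variance mixtures with an arbitrary latent distribution on $[-A,A]$. \citet{DYPS20} bounded their number of modes by $O(A^2)$ using Jensen's formula, and \citet{KK20} and \citet{PW20} showed that this order is attained. Those constructions move the locations of the components. In the SSNSM model, all components share one location and one slant.

We show that the maximal number of modes of an SSNSM density has order $R$ for every nonzero slant, which is exponentially more than the count suggested above. The result follows from a description, sharp up to constant factors at both ends, of the range of scales needed to produce any given list of critical points. This description allows repeated points, so it also determines how flat the peak of a unimodal member can be. From that we obtain the minimax exponent for modal AFT regression with SSNSM errors.

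Sections \ref{sec2} and \ref{sec3} set out the regression model and the properties of the SSNSM density that we use. Section \ref{sec4} states the results on critical points and on estimation, and Section \ref{sec5} discusses their scope. The proofs are in the appendices.

\section{Accelerated failure time models}\label{sec2}

Let $T$ be a failure time, $C\in(0,\infty]$ a censoring time and $\xb$ a vector of covariates. We suppose that
\begin{align}\label{aft}
\log T=b_0+\xb^\top\betab+\epsilon,
\end{align}
where $\epsilon$ is independent of $(\xb,C)$ and has density $f$ and survival function $\bar F$. The data are $n$ independent copies of $(Y,\delta,\xb)$, where $Y=\log\min(T,C)$ and $\delta=I(T\le C)$. Up to a factor that involves only the distribution of $(\xb,C)$, the likelihood is
\begin{align}\label{lik}
\prod_{i=1}^n f(Y_i-b_0-\xb_i^\top\betab)^{\delta_i}\,
\bar F(Y_i-b_0-\xb_i^\top\betab)^{1-\delta_i}.
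\end{align}

A \emph{mode} of $f$ is a local maximizer, and $f$ is \emph{unimodal} if it has exactly one. If $f$ is unimodal with mode $\mu$, the conditional mode of $\log T$ is $\alpha_0+\xb^\top\betab$, where $\alpha_0=b_0+\mu$. We call $\alpha_0$ the \emph{modal intercept}. Mean regression and modal regression have the same slopes in \eqref{aft}, so $\alpha_0$ is the parameter that is specific to modal regression.

\section{Semiparametric skew-normal scale mixtures}\label{sec3}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The skew-normal density with slant $\lambda$ is $k_\lambda(y)=2\phi(y)\Phi(\lambda y)$. Its scale mixtures, introduced by \citet{BD01}, are
\begin{align}\label{ssnsm}
f(y)=f(y;\lambda,Q)=\int\frac1\sigma\,k_\lambda\Big(\frac y\sigma\Big)\,dQ(\sigma).
\end{align}
We let $Q$ range over the set $\cQ[\ell,L]$ of all probability distributions on $[\ell,L]$, where $0<\ell\le L<\infty$, and we write $R=L/\ell$ and $\omega=(1+\lambda^2)^{1/2}$. Each such $f$ extends to an entire function. Its \emph{critical points} are the real zeros of $f'$, always listed with multiplicity.

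If $\lambda=0$, the only critical point is $0$, and it is simple. Since $f(y;-\lambda,Q)=f(-y;\lambda,Q)$, we assume $\lambda>0$ in the rest of this section. Differentiation gives
\begin{align}
k_\lambda'(y)&=2\phi(y)\{\lambda\phi(\lambda y)-y\Phi(\lambda y)\},\notag\\
k_\lambda''(y)&=2\phi(y)\{(y^2-1)\Phi(\lambda y)-\lambda(2+\lambda^2)y\phi(\lambda y)\}.\label{k2}
\end{align}
Thus $k_\lambda'(y)$ has the sign of $m_\lambda-y$ for a number $m_\lambda\in(0,1)$, and $k_\lambda''<0$ on $[0,1]$. The critical points of $f$ therefore lie in $[m_\lambda\ell,m_\lambda L]$, and their number is finite and odd.

Our arguments use a representation of $f'$ by Laplace transforms. The formula of \citet{C91} states that
\[
\Phi(-y)=\frac1\pi\int_0^{\pi/2}\exp\Big(-\frac{y^2}{2\sin^2 s}\Big)\,ds,\qquad y\ge0.
\]
Let $V=1+\lambda^2/\sin^2U$, where $U$ is uniform on $(0,\pi/2)$. Then $V\ge\omega^2$, and $V$ has density
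\begin{align}\label{Vdens}
\frac{\lambda}{\pi(v-1)\sqrt{v-\omega^2}},\qquad v>\omega^2.
\end{align}
For $y>0$ and $u=y^2/2$, Craig's formula gives $k_\lambda(y)=\sqrt{2/\pi}\,\{e^{-u}-\frac12Ee^{-uV}\}$. Let $\rho$ be the image of the measure $\sqrt{2/\pi}\,\sigma^{-3}dQ(\sigma)$ under $t=\sigma^{-2}$. Then
\begin{align}\label{rep}
f'(y)=-y\,g(y^2/2)\quad(y>0),\qquad g(z)=\int\kappa(zt)\,d\rho(t),
\end{align}
where
\[
\kappa(z)=e^{-z}-\tfrac12E(Ve^{-zV}).
\]
The functions $\kappa$ and $g$ are analytic for $\Re z>0$. For $u>0$, the sign of $\kappa(u)$ is that of $u-m_\lambda^2/2$. The critical points $y_j$ of $f$ correspond, with multiplicity, to the positive zeros $u_j=y_j^2/2$ of $g$. Conversely, every nonzero finite positive measure $\rho$ on $[L^{-2},\ell^{-2}]$ arises, up to a constant factor, from some $Q\in\cQ[\ell,L]$.

\section{Modes of the SSNSM error distribution}\label{sec4}

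\subsection{Critical points}

The largest scale controls the sum of the squares of the critical points, and the smallest scale controls the sum of their inverse squares.

\begin{theorem}\label{thm1}
There is an absolute constant $K$ with the following property. Let $\lambda>0$ and $Q\in\cQ[\ell,L]$, and let $y_1\le\dots\le y_N$ be the critical points of $f(\cdot\,;\lambda,Q)$. Then
\begin{align}\label{sums}
\sum_{j=1}^N y_j^2\le K\,\frac{\log(2\omega)}{\omega}\,L^2,
\qquad
\sum_{j=2}^N\frac1{y_j^2}\le K\,\frac{\log(2\omega)}{\ell^2}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Since $y_1\ge m_\lambda\ell$, the term $j=1$ can be included in the second sum if the constant is allowed to depend on $\lambda$. Up to such constants, these two inequalities are the only restrictions on an odd list of positive critical points.

\begin{theorem}\label{thm2}
For every $\lambda>0$ there is a constant $K_\lambda$ with the following property. Let $N$ be odd and let $0<y_1\le\dots\le y_N$. If
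\[
\ell\le K_\lambda^{-1}\Big(\sum_{j=1}^Ny_j^{-2}\Big)^{-1/2}
\quad\text{and}\quad
L\ge K_\lambda\Big(\sum_{j=1}^Ny_j^{2}\Big)^{1/2},
\]
then there is $Q\in\cQ[\ell,L]$ such that the critical points of $f(\cdot\,;\lambda,Q)$ are exactly $y_1,\dots,y_N$, with multiplicity.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The mechanism behind Theorem \ref{thm2} is that recovering $\rho$ from $g$ in \eqref{rep} amounts to solving a renewal equation in $\log t$. A positive input near $t=1$ produces a solution of size $t^{-\gamma}$ for some $\gamma<1/2$. This tail is heavy enough to remain positive after we add the oscillations that create the prescribed zeros.

Let $\mathcal M(\lambda,R)$ be the largest number of modes of $f(\cdot\,;\lambda,Q)$ over $Q\in\cQ[\ell,L]$. Among those $Q$ for which $f$ is unimodal, let $q(\lambda,R)$ be the largest multiplicity of the mode as a zero of $f'$. By scaling, both quantities depend on $\ell$ and $L$ only through $R$. Both equal one when $\lambda=0$.

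\begin{corollary}\label{cor1}
There are an absolute constant $K$ and, for each $\lambda\ne0$, a constant $c_\lambda>0$ such that for all $R\ge1$,
\[
c_\lambda R\le\mathcal M(\lambda,R)\le KR,
\qquad
c_\lambda R\le q(\lambda,R)\le KR.
\]
\end{corollary}
\begin{proof}
We may take $\lambda>0$. By the Cauchy--Schwarz inequality and \eqref{sums},
\[
N-1\le\Big(\sum_{j\ge2}y_j^2\Big)^{1/2}\Big(\sum_{j\ge2}y_j^{-2}\Big)^{1/2}
\le K\,\frac{\log(2\omega)}{\sqrt\omega}\,R.
\]
The coefficient of $R$ is bounded in $\omega\ge1$, which gives both upper bounds. Both quantities are at least one, so for the lower bounds we may assume $R\ge2K_\lambda^2$. Let $N$ be the largest odd integer not exceeding $R/(2K_\lambda^2)$. By Theorem \ref{thm2}, any $N$ points of $[1,2]$ are the critical points of a mixture with scale ratio at most $2K_\lambda^2N\le R$. Distinct points give $(N+1)/2$ modes. Equal points give a unimodal density whose mode has multiplicity $N$.
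\end{proof}

\begin{remark}\label{rem1}
If $\lambda>0$ and $R\le1/m_\lambda$, all critical points lie in $[0,\ell]$, where $f''<0$. In this range $\mathcal M(\lambda,R)=q(\lambda,R)=1$.
\end{remark}

\begin{remark}
The count is the same in every dimension $d$. After an affine change of variables, a $d$-variate skew-normal scale mixture has the canonical density
\[
\int\sigma^{-d}k_\lambda(z_1/\sigma)\prod_{i=2}^d\phi(z_i/\sigma)\,dQ(\sigma)
\]
of \citet{C12}. This is strictly decreasing in $z_2^2+\dots+z_d^2$. Its modes therefore lie on the first axis, and they are the modes of \eqref{ssnsm} with latent distribution proportional to $\sigma^{1-d}dQ(\sigma)$. Thus the uniqueness question of \citet{C12} has a negative answer for every nonzero slant, and the maximal number of modes is again $\mathcal M(\lambda,R)$.
\end{remark}

\subsection{Estimation}

We now combine \eqref{aft} and \eqref{ssnsm}. The parameter $\thetab=(b_0,\betab,\lambda,Q)$ ranges over
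\[
\Theta=\mathcal B\times\mathcal I\times\cQ[\ell,L],
\]
where $\mathcal B$ is a compact set of values of $(b_0,\betab)$ with nonempty interior and $\mathcal I$ is a nonempty compact set of slants. Let $\Theta_1$ be the subset of $\Theta$ on which the error density is unimodal.

Let $\hat\thetab$ be the maximum likelihood estimator (MLE) of \citet{OLKS24} on this parameter space, that is, a measurable maximizer of \eqref{lik} over $\Theta$. The fitted density need not be unimodal. We let $\hat\mu$ be its smallest global maximizer and put $\hat\alpha_0=\hat b_0+\hat\mu$.

\begin{theorem}\label{thm3}
Fix any distribution of $(\xb,C)$ under which $\xb$ is bounded and has a nonsingular covariance matrix. Let $q=\max_{\lambda\in\mathcal I}q(\lambda,R)$. There is $c>0$, and for each $\eta>0$ there is $K_\eta<\infty$, such that for all large $n$,
\[
c\,n^{-1/(2q)}
\le\inf_{\tilde\alpha_0}\sup_{\thetab\in\Theta_1}E_\thetab|\tilde\alpha_0-\alpha_0|
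\le\sup_{\thetab\in\Theta_1}E_\thetab|\hat\alpha_0-\alpha_0|
\le K_\eta\,n^{-1/(2q)+\eta},
\]
where the infimum is over all estimators.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
For Gaussian scale mixtures, $\mathcal I=\{0\}$ and the exponent $1/(2q)$ equals $1/2$ for every $R$. As soon as $\mathcal I$ contains one nonzero slant, Corollary \ref{cor1} shows that the exponent has exact order $1/R$. It does not depend on the censoring distribution. When $q>1$, the lower bound holds even if there is no censoring and $b_0$, $\betab$ and $\lambda$ are known.
\end{remark}

\section{Discussion}\label{sec5}

Adding a slant to a Gaussian scale mixture removes its unimodality. The maximal number of modes grows linearly in the scale ratio, and so does the maximal order of flatness of a unique mode. It is well known that a flat peak is hard to locate; see, for example, \citet{AQZ22}. Theorems \ref{thm1} and \ref{thm2} show how much flatness the SSNSM model permits. Constraining the model to be unimodal does not restore a fast uniform rate for modal regression. Restricting the scale ratio as in Remark \ref{rem1} does.

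These are worst-case statements. They do not say that the additional modes are prominent, or that a typical fitted density has many of them. We have not optimized the constants, and we do not know whether $\mathcal M(\lambda,R)/R$ converges as $R\to\infty$. Theorem \ref{thm3} identifies the exponent of the minimax risk but leaves a factor $n^{o(1)}$ undetermined.

\section*{Appendix A: Proof of Theorem \ref{thm1}}

We use Jensen's formula in the following form. If $G$ is analytic in the unit disc, $|G|\le1$, and $w_1,\dots,w_k$ are among its zeros, counted with multiplicity, then $|G(0)|\le\prod|w_j|$. The idea of counting zeros on a ray by passing to a tangent disc goes back to \citet{SS62}.

Steps 1--4 prove the first inequality. By scaling, take $L=1$, so that $\rho$ has compact support in $[1,\infty)$. Write $g=P-M$, where
\[
P(z)=\int e^{-zt}\,d\rho(t),\qquad M(z)=\tfrac12E\{VP(zV)\}.
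\]
Both $P$ and $M$ are Laplace transforms of positive measures.

\paragraph{Step 1: an interval attached to a zero.}
Let $a>0$ be a zero of $g$, and let $b$ maximize $u^2P(u)$ over $[a,\infty)$. Multiplying $\rho$ by a constant, we may assume that the maximum is $1$. Then
\begin{align}\label{PM}
P(u)\le\frac1{u^2},\qquad M(u)\le\frac{E(1/V)}{2u^2}\le\frac1{2\omega^2u^2}\qquad(u\ge a).
\end{align}
Since $b^{-2}=P(b)\le P(a)=M(a)$, the number $c=b/\omega$ satisfies $c\ge\sqrt2\,a$. In particular $b>a$. As $u^2P(u)$ is strictly decreasing on $[2,\infty)$, we conclude that
\begin{align}\label{ab}
\sqrt2\,a\le c\le b\le2.
\end{align}
For $u\in[c,b]$ we have $P(u)\ge b^{-2}$ and $M(u)\le b^{-2}/2$, so $g(u)\ge b^{-2}/2$. Hence all zeros of $g$ in $[a,b]$ lie in $[a,c)$. With $A=\log(12\omega^2)$, we shall show that
\begin{align}\label{block}
\sum_{a\le u_j\le b}u_j\le53Ac.
\end{align}

\paragraph{Step 2: zeros away from $a$.}
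Let $D=\{z:|z-c|<c-a\}$ and $G(z)=z^4g(z)/(6c^2)$. For $z\in D$ we have $\Re z>a$ and $|z|^2<2c\Re z$, and \eqref{PM} gives $|g(z)|\le\frac32(\Re z)^{-2}$. Therefore
\begin{align}\label{G}
|G|\le1\ \text{ on }D,\qquad G(c)\ge\frac{c^2}{12b^2}=e^{-A}.
\end{align}
Jensen's formula in $D$ gives
\[
\sum_{a<u_j<c}\frac{u_j-a}{c-a}\le\sum_{a<u_j<c}\log\frac{c-a}{c-u_j}\le A.
\]
If $u_j>31a/30$, then $u_j<31(u_j-a)$. These zeros thus contribute at most $31Ac$ to \eqref{block}.

\paragraph{Step 3: zeros close to $a$.}
Let $a=v_0\le\dots\le v_k$ be the zeros in $[a,31a/30]$. We claim that
\begin{align}\label{cluster}
(k-1)a\le20Ac.
\end{align}
We may assume $k\ge1$. Let $(w_0,\dots,w_k)$ be uniform on the probability simplex. The Hermite--Genocchi formula for divided differences states that
\[
k!\,h[z_0,\dots,z_k]=Eh^{(k)}\Big(\sum_iw_iz_i\Big).
\]
Put $p(t)=t^kE\exp(-t\sum_iw_iv_i)$. Since $g[v_0,\dots,v_k]=0$,
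\begin{align}\label{J}
J:=\int p(t)\,d\rho(t)=\frac12\int E\{Vp(tV)\}\,d\rho(t).
\end{align}
We split the right side into three parts, using $0\le p(t)\le t^ke^{-at}$.
\begin{itemize}
\item On $\{V\ge2\}$ use $p(t)\le(k/a)^ke^{-at/2}$. By \eqref{PM}, this part is at most
\[
\tfrac12(k/a)^kE\{VP(aV/2);V\ge2\}\le(k/a)^ka^{-2}.
\]
\item On $\{V<2,\ t\le(k+1)/a\}$ use $p\le\{k/(ea)\}^k$ and $\rho([0,(k+1)/a])\le e^{k+1}P(a)$. This part is at most $e(k/a)^ka^{-2}$.
\item On $\{V<2,\ t>(k+1)/a\}$ we have $Vp(tV)\le p(t)$, because $tp(t)$ decreases for $t\ge(k+1)/a$. This part is at most $J/2$.
\end{itemize}
It follows that $J\le8(k/a)^ka^{-2}$.

Now let $\Re z\ge v_k$. The Hermite--Genocchi formula and the two expressions for $J$ in \eqref{J} show that $P[v_0,\dots,v_{k-1},z]$ and $M[v_0,\dots,v_{k-1},z]$ both have modulus at most $J/k!$. Newton's interpolation formula and $k^k\le e^kk!$ then give
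\[
|g(z)|=\big|g[v_0,\dots,v_{k-1},z]\big|\prod_{i<k}|z-v_i|
\le\frac{16}{a^2}\Big(\frac{e|z-a|}{a}\Big)^k.
\]
Let $z_0=11a/10$ and $D_0=\{z:|z-z_0|\le a/30\}\subset D$. On $D_0$ we have $\Re z\ge v_k$, $e|z-a|/a\le4e/30<e^{-1}$ and $|z|^4\le2a^4\le a^2c^2$. Hence $|G|\le\frac83e^{-k}\le e^{1-k}$ on $D_0$.

Put $r=(c-z_0)/(c-a)$, which lies in $(1/7,1)$ by \eqref{ab}. The map
\[
\psi(w)=c+(c-a)\frac{w-r}{1-rw}
\]
sends the unit disc onto $D$, with $\psi(0)=z_0$ and $\psi(r)=c$. For $|w|\le1/7$,
\[
|\psi(w)-z_0|=(c-a)\frac{(1-r^2)|w|}{|1-rw|}\le\frac{(c-a)(1-r)}3=\frac a{30}.
\]
The three circles theorem for $G\circ\psi$, together with \eqref{G}, now gives
\[
-A\le\log G(c)\le-(k-1)\frac{\log(1/r)}{\log7}\le-(k-1)\frac a{20c},
\]
where we used $\log(1/r)\ge1-r\ge a/(10c)$. This proves \eqref{cluster}. Consequently $\sum_iv_i\le\frac{31}{30}(20Ac+2a)\le22Ac$, and \eqref{block} follows.

\paragraph{Step 4: summation.}
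Let $a_1$ be the smallest positive zero of $g$. Given $a_i$, choose $b_i$ as in Step 1, and let $a_{i+1}$ be the smallest zero greater than $b_i$, if there is one. The intervals $[a_i,b_i]$ cover all positive zeros. By \eqref{ab}, $b_{i+1}>\sqrt2\,b_i$ and $b_i\le2$, so $\sum_ib_i<7$. Summing \eqref{block} gives $\sum_ju_j\le371A/\omega$, which proves the first inequality in \eqref{sums}.

\paragraph{Step 5: the second inequality.}
Now rescale so that $\ell=1$, and let $I=\int\sigma^{-3}dQ(\sigma)$. By \eqref{k2}, $f''<0$ on $[0,1]$ and $|f''(1/2)|\ge\frac34\phi(1/2)I$. By Rolle's theorem, $f''$ has zeros $\xi_j\in[y_{j-1},y_j]$, $j=2,\dots,N$, counted with multiplicity. They all exceed $1$.

For $|\arg z|<\pi/4$ we have $|\phi(z)|\le1$ and, integrating along a ray, $|\Phi(z)|\le1+|z|$. In this sector \eqref{k2} gives $|f''(z)|\le6\omega^3(1+|z|)^3I$. Thus
\[
F(w)=\frac{f''(\sqrt w)}{(1+\sqrt w)^3}
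\]
satisfies $|F(w)|\le K_0\omega^3|F(1/4)|$ for $\Re w>0$, with $K_0$ absolute. Jensen's formula in the variable $(w-1/4)/(w+1/4)$ gives
\[
\sum_{j=2}^N\frac1{2y_j^2}\le\sum_{j=2}^N\frac1{2\xi_j^2}
\le\sum_{j=2}^N\log\frac{\xi_j^2+1/4}{\xi_j^2-1/4}\le\log(K_0\omega^3).
\]
This completes the proof. \qed

\section*{Appendix B: Proof of Theorem \ref{thm2}}

Put $u_j=y_j^2/2$ and
\[
S=\sum_{j=1}^Nu_j,\qquad\tau=\sum_{j=1}^N\frac1{u_j},\qquad B(z)=\prod_{j=1}^N\frac{z-u_j}{z+u_j}.
\]
We shall choose a small $\eta\in(0,1)$ and then a large $\Lambda>12$, both depending only on $\lambda$. The statement is invariant under scaling, so we may assume $S=\eta^2$. Then $\tau\ge1/S>1$. It suffices to construct a bounded positive density $\rho$ on $[1,\Lambda\tau]$ for which the positive zeros of $g$ in \eqref{rep} are exactly the $u_j$. Indeed, the corresponding scales lie between $(\Lambda\tau)^{-1/2}$ and $1=\eta^{-1}S^{1/2}$.

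Below, $K$ denotes positive constants that depend only on $\lambda$. Those in Steps 1--3 do not depend on the choice of $\eta$. We write $\hat h(z)=\int_0^\infty e^{-zt}h(t)\,dt$.

\paragraph{Step 1: a renewal equation.}
For bounded measurable $h$ on $(0,\infty)$, define $\cA h(t)=\frac12Eh(t/V)$. This operator is positive and has norm $1/2$, so $\cU=(1-\cA)^{-1}=\sum_{i\ge0}\cA^i$ is bounded and positive. The operator $\cU$ commutes with dilations and preserves the property of vanishing on $(0,1)$. By Fubini's theorem, $\widehat{\cA h}(z)=\frac12E\{V\hat h(zV)\}$, and therefore
\begin{align}\label{invert}
\int_0^\infty\kappa(zt)\,\cU h(t)\,dt=\hat h(z),\qquad\Re z>0.
\end{align}
The density \eqref{Vdens} is asymptotic to $(\lambda/\pi)v^{-3/2}$. Hence there is a unique $\gamma\in(0,1/2)$ with $EV^\gamma=2$. Let $h_0(t)=e^{1-t}I(t\ge1)$. We claim that
\begin{align}\label{renew}
\cU\{(1+t)^{-1/2}\}\le Kt^{-\gamma}\quad(t>0),\qquad
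\cU h_0(t)\ge K^{-1}t^{-\gamma}\quad(t\ge1).
\end{align}

For the first bound, let $\psi_1(t)=\min(1,t^{-\gamma})$. Then $(1-\cA)\psi_1=1/2$ on $(0,1]$. For $t>1$, since $t^{-\gamma}=\frac12E(V/t)^\gamma$,
\[
(1-\cA)\psi_1(t)=\tfrac12E\{(V/t)^\gamma-1\}_+\ge\tfrac12(2^\gamma-1)\Pr(V>2t)\ge K^{-1}t^{-1/2}.
\]
Applying $\cU$ proves the first bound.

For the second, let $\psi_2(t)=t^{-\gamma}I(t\ge1)$. For $t\ge1$,
\begin{align*}
(1-\cA)\psi_2(t)&=\tfrac12t^{-\gamma}E(V^\gamma;V>t)\le Kt^{-1/2},\\
h_0(t)+\cA h_0(t)&\ge e^{1-t}+\tfrac1{2e}\Pr(t/2\le V\le t)\ge K^{-1}t^{-1/2}.
\end{align*}
Both left sides vanish for $t<1$. Thus $\psi_2\le K\,\cU(h_0+\cA h_0)\le2K\,\cU h_0$, as claimed.

\paragraph{Step 2: the Blaschke product.}
We have $|B|=1$ on the imaginary axis and $B(-z)=1/B(z)$. For $\Re z\ge0$,
\begin{align}\label{B1}
\frac1{|B(z)|}=\prod_j\Big(1+\frac{4u_j\Re z}{|z-u_j|^2}\Big)^{1/2}
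\le\exp\Big(2\Re z\sum_j\frac{u_j}{|z-u_j|^2}\Big).
\end{align}
In particular,
\begin{align}\label{B2}
\frac1{|B(z)|}\le e^{8\tau\Re z}
\quad\text{if }\ 0\le\Re z\le\frac1{2\tau}\ \text{ or }\ 0\le\Re z\le|\Im z|,
\end{align}
because $|z-u_j|\ge u_j/2$ in both regions. In the first region this uses $u_j\ge1/\tau$.

We can write $B=1+\hat\chi$, where
\[
\chi(s)=\frac1{2\pi i}\oint B(z)e^{sz}\,dz,\qquad s>0,
\]
and the contour surrounds all the poles $-u_j$. Contour integrals of this kind were used by \citet{N76} to construct extremal M\"untz polynomials. We claim that
\begin{align}\label{chi}
|\chi(s)|\le2e^4\sqrt{S/s}.
\end{align}
If $s\le1/S$, integrate over the circle $|z|=2S$. There $|B(z)|\le\prod_j(1+2u_j/S)\le e^2$, so $|\chi(s)|\le2e^4S$, which implies \eqref{chi}. If $s>1/S$, put $v=2\sqrt{S/s}$ and integrate over the boundary of the half-strip $\{\Re z<0,\ |\Im z|<v\}$. By \eqref{B1}, $|B(-x\pm iv)|\le\exp(2Sx/v^2)=e^{sx/2}$ for $x\ge0$. Hence $|\chi(s)|\le(2v+4/s)/(2\pi)$, which again implies \eqref{chi}.

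Let $h_1$ be the convolution of $h_0$ and $\chi$. It vanishes on $(0,1)$, and
\begin{align}\label{h1}
\hat h_0(z)+\hat h_1(z)=B(z)\frac{e^{-z}}{1+z},\qquad|h_1(t)|\le K\eta(1+t)^{-1/2}.
\end{align}
The inequality follows from \eqref{chi}, from $S=\eta^2$, and from $\int_0^{t-1}e^{-(t-1-s)}s^{-1/2}\,ds\le K(1+t)^{-1/2}$ for $t\ge1$.

\paragraph{Step 3: a family of positive solutions.}
For small $\eta$, the function $\cU(h_0+h_1)$ is already positive on $[1,\infty)$ and gives the required zeros, but its support is unbounded. We add an adjustable term that will compensate for truncation.

Let $\mathcal R$ be the space of rational functions $r(z)=p(z)/\prod_j(z-u_j)$, where $p$ is a real polynomial of degree less than $N$. Give it the norm $\|r\|=\sup_{\Re z=0}|r(z)|$. By the maximum principle,
\begin{align}\label{rmax}
|r(z)|\le\|r\|\quad(\Re z\le0),\qquad|B(z)r(z)|\le\|r\|\quad(\Re z\ge0).
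\end{align}
Define
\[
W(z)=\frac{\eta\,\tau^{1-\gamma}e^{-z}}{(1+\tau z)^2},
\]
and let $\|r\|\le1$. The function $BW(1-r)$ is $e^{-z}$ times a real rational function that is $O(z^{-2})$ at infinity and has all its poles in $(-\infty,-1/\tau]$. It is therefore the Laplace transform of a real function $h_{2,r}$ that vanishes on $(0,1)$. We invert it along the line $\Re z=-1/(2\tau)$, where $|B|\le e^4$ by \eqref{B2} and $|1-r|\le2$ by \eqref{rmax}. Since $\tau>1$, this gives
\begin{align}\label{h2}
|h_{2,r}(t)|\le2e^4\eta\,\tau^{-\gamma}e^{-(t-1)/(2\tau)}\le K\eta\,\tau^{-\gamma}(1+t/\tau)^{-1/2}.
\end{align}

Set $\rho_r=\cU(h_0+h_1+h_{2,r})$, which vanishes on $(0,1)$. By \eqref{h1}, \eqref{h2} and the first bound in \eqref{renew}, used also after dilation by $\tau$,
\[
|\cU(h_1+h_{2,r})(t)|\le K\eta\,t^{-\gamma}.
\]
By both bounds in \eqref{renew}, $\cU h_0$ lies between two positive multiples of $t^{-\gamma}$ on $[1,\infty)$. We can thus fix $\eta$, depending only on $\lambda$, so that
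\begin{align}\label{pos}
0<\rho_r(t)\le Kt^{-\gamma}\qquad(t\ge1,\ \|r\|\le1).
\end{align}
By \eqref{invert},
\begin{align}\label{full}
\int_1^\infty\kappa(zt)\rho_r(t)\,dt=B(z)\Big[\frac{e^{-z}}{1+z}+W(z)\{1-r(z)\}\Big].
\end{align}

\paragraph{Step 4: truncation.}
For $\Re z>0$ put
\[
\Psi_r(z)=\int_{\Lambda\tau}^\infty\kappa(zt)\rho_r(t)\,dt,\qquad F_r(z)=\frac{\Psi_r(z)}{B(z)W(z)}.
\]
Writing $x=\Re z$, we obtain from \eqref{pos} and $V\ge1$ that
\begin{align}\label{tail}
|\Psi_r(z)|\le K\tau^{-\gamma}\int_{\Lambda\tau}^\infty\big\{e^{-xt}+\tfrac12E(Ve^{-xtV})\big\}\,dt
\le\frac{K\tau^{-\gamma}}{x}\,e^{-\Lambda\tau x}.
\end{align}
The function $F_r$ is meromorphic in the right half-plane and real on the real axis. Its poles come from the zeros of $B$, so the sum $\Pi_r$ of its principal parts belongs to $\mathcal R$.

Let $\Omega=\{z:\Re z>1/(4\tau),\ |\Im z|<\Re z\}$, and let $\Gamma$ be its positively oriented boundary. All the $u_j$ lie in $\Omega$. On $\Gamma$ we may use \eqref{B2}, and we also have $\tau x\ge1/4$, $|e^z|\le e^{\tau x}$ and $|1+\tau z|^2\le e^{3\tau x}$. Thus \eqref{tail} gives
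\[
|F_r(z)|\le Ke^{-(\Lambda-12)\tau x},\qquad z\in\Gamma,
\]
with $K$ independent of $\Lambda$. After the substitution $z\mapsto\tau z$, we see that $\Lambda$ can be fixed, depending only on $\lambda$, so that
\begin{align}\label{small}
\frac1{2\pi}\int_\Gamma|F_r(\zeta)|\,|d\zeta|\le\frac{e^{-5}}{4\tau}\qquad(\|r\|\le1).
\end{align}
Since $B(z)\to1$ at infinity, \eqref{tail} also shows that $F_r$ decays exponentially as $z\to\infty$ in $\Omega$. The residue theorem gives
\[
\frac1{2\pi i}\int_\Gamma\frac{F_r(\zeta)}{\zeta-z}\,d\zeta=
\begin{cases}
-\Pi_r(z),&z\notin\overline\Omega,\\
F_r(z)-\Pi_r(z),&z\in\Omega.
\end{cases}
\]
The imaginary axis and the half-line $[1/(2\tau),\infty)$ are both at distance at least $1/(4\tau)$ from $\Gamma$. By \eqref{small},
\begin{align}\label{proj}
\|\Pi_r\|\le e^{-5},\qquad|F_r(u)-\Pi_r(u)|\le e^{-5}\quad\Big(u\ge\frac1{2\tau}\Big).
\end{align}
The map $r\mapsto-\Pi_r$ is affine and sends the unit ball of the finite-dimensional space $\mathcal R$ into itself. By Brouwer's theorem it has a fixed point. From now on $r=-\Pi_r$, so that $\|r\|\le e^{-5}$.

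\paragraph{Step 5: the zeros.}
Let $\rho$ be the restriction of $\rho_r$ to $[1,\Lambda\tau]$. By \eqref{full}, the corresponding function $g$ is
\[
g(z)=B(z)\Big[\frac{e^{-z}}{1+z}+W(z)\big\{1-(F_r-\Pi_r)(z)\big\}\Big].
\]
The expression in square brackets is analytic for $\Re z>0$, and it is positive on $[1/(2\tau),\infty)$ by \eqref{proj}. On this half-line, the zeros of $g$ are therefore exactly $u_1,\dots,u_N$, with multiplicity.

It remains to consider $0<u<1/(2\tau)$. Here $B(u)<0$, because $N$ is odd. Also $|r(u)|\le e^4\|r\|<1$ by \eqref{B2} and \eqref{rmax}. Thus \eqref{full} shows that $g(u)+\Psi_r(u)<0$. If $u\Lambda\tau\ge m_\lambda^2/2$, then $\kappa(ut)\ge0$ for $t\ge\Lambda\tau$, so $\Psi_r(u)\ge0$ and $g(u)<0$. Otherwise $\kappa(ut)<0$ on all of $[1,\Lambda\tau]$, and again $g(u)<0$. Hence $g$ has no further positive zeros. \qed

\section*{Appendix C: Proof of Theorem \ref{thm3}}

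Here $c$ and $K$ denote positive constants that may depend on $\Theta$, on the distribution of $(\xb,C)$ and, in Steps 3 and 4, on $\eta$. They do not depend on $n$ or on the true parameter. We may assume $\eta<1$.

\paragraph{Step 1: the lower bound.}
If $q=1$, take $Q$ degenerate and compare two values of $b_0$ at distance $n^{-1/2}$. The skew-normal location family has finite Fisher information, so Le Cam's two-point method gives the bound.

Suppose that $q>1$. Choose $\lambda\in\mathcal I$ and $Q\in\cQ[\ell,L]$ such that $f$ is unimodal and its mode $\mu$ has multiplicity $q$. Then $\lambda\ne0$ and $Q$ is not degenerate. By reflection we may assume $\lambda>0$. Since $f'(\mu)=0$, the distribution $Q$ has mass on both sides of $\mu/m_\lambda$. Since $f'$ changes from positive to negative at $\mu$, its Taylor expansion shows that $f$ is concave near $\mu$.

Choose $\sigma<\mu/m_\lambda$ so close to $\mu/m_\lambda$ that $\sigma>\max(\ell,\mu)$ and $f$ is concave on $[m_\lambda\sigma,\mu]$. For $0<s<1$ put
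\[
f^\circ(y)=\sigma^{-1}k_\lambda(y/\sigma),\qquad f_s=(1-s)f+sf^\circ.
\]
Both $f$ and $f^\circ$ increase to the left of $m_\lambda\sigma$, decrease to the right of $\mu$, and are concave between these points. Hence $f_s$ is a unimodal member of the model. Its mode $\mu_s\in(m_\lambda\sigma,\mu)$ satisfies
\[
(1-s)f'(\mu_s)=-s(f^\circ)'(\mu_s).
\]
On this interval $f'(y)$ lies between two positive multiples of $(\mu-y)^q$. Thus $\mu_s\to\mu$ as $s\to0$. Because $(f^\circ)'(\mu)<0$, it follows that $\mu-\mu_s\ge cs^{1/q}$ for small $s$.

For $\sigma'\ge\sigma$ we have $k_\lambda(y/\sigma)\le2k_\lambda(y/\sigma')$. This follows from monotonicity when $y\le0$, and from $\phi\le k_\lambda\le2\phi$ when $y>0$. Since $Q([\sigma,L])>0$, the ratio $f^\circ/f$ is bounded. The chi-squared divergence of $f_s$ from $f$ is therefore at most $Ks^2$.

Take $s=n^{-1/2}$ and use the same $(b_0,\betab)$ under both error densities. The chi-squared divergence between the two uncensored samples is at most $e^K-1$, and censoring cannot increase it. The two modal intercepts differ by at least $cn^{-1/(2q)}$. Le Cam's method gives the lower bound.

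\paragraph{Step 2: a uniform bound on flatness.}
We claim that for each bounded interval $J$ there is $c>0$ such that every unimodal error density in the model satisfies
\begin{align}\label{flat}
f(\mu)-f(y)\ge c|y-\mu|^{q+1},\qquad y\in J.
\end{align}
Otherwise there are such densities $f_i$, with modes $\mu_i\in[-L,L]$, and points $y_i\in J\setminus\{\mu_i\}$ for which
\[
\frac{f_i(\mu_i)-f_i(y_i)}{|y_i-\mu_i|^{q+1}}\to0.
\]
Along a subsequence the slants converge, the latent distributions converge weakly, $\mu_i\to\mu$ and $y_i\to y$. Then $f_i$ converges locally uniformly on $\mathbb C$ to a member $f$ of the model. This limit is nondecreasing to the left of $\mu$ and nonincreasing to the right. Being analytic and nonconstant, it is unimodal with mode $\mu$. Since $f(y)=f(\mu)$, we have $y=\mu$.

Let $d\le q$ be the multiplicity of $\mu$ as a zero of $f'$. By Hurwitz's theorem and the minimum modulus principle, for large $i$ we have $|f_i'|\ge c|p_i|$ on a fixed disc about $\mu$, where $p_i$ is a monic polynomial of degree $d$. By scaling and equivalence of norms, the integral of $|p_i|$ over an interval of length $h$ is at least $c_dh^{d+1}$, with $c_d>0$. As $f_i'$ does not change sign between $\mu_i$ and $y_i$, we get $f_i(\mu_i)-f_i(y_i)\ge c|y_i-\mu_i|^{d+1}$. This contradiction proves \eqref{flat}.

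\paragraph{Step 3: the Hellinger risk of the MLE.}
This step is a standard bracketing argument; compare \citet{WS95}. Let $p_\thetab$ be one factor of \eqref{lik}. It is a probability density with respect to the measure $\nu$ that equals $\Pr(\log C\ge y\mid\xb)\,dy\,\Pr(d\xb)$ on $\{\delta=1\}$ and the distribution of $(\log C,\xb)$ on $\{\delta=0\}$. Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2d\nu$.

Let $f_\thetab(y\mid\xb)=f(y-b_0-\xb^\top\betab;\lambda,Q)$, with $\xb$ in a ball containing the covariate support. Uniformly over $\Theta$, these functions of $(y,\xb)$ have bounded derivatives of every order and are at most $Ke^{-|y|}$. On a bounded convex set in $\mathbb R^d$, functions whose derivatives up to order $k$ are uniformly bounded can be covered by $\exp(K\zeta^{-d/k})$ balls of radius $\zeta$ in the supremum norm \citep[Theorem 2.7.1]{VW96}. Apply this with large $k$ on $O(\log(1/\zeta))$ unit intervals of $y$. It follows that our family has a $\zeta$-net, consisting of members of the family, of size at most $\exp(K\zeta^{-\eta/4})$.

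Two members within distance $\zeta$ differ by at most $K\zeta^{1/2}e^{-|y|/2}$, so their survival functions differ by at most $K\zeta^{1/2}$. Taking $\zeta$ to be a small multiple of $n^{-4}$, we obtain at most $\exp(Kn^\eta)$ functions $\bar p$ with $\int\bar p\,d\nu\le1+n^{-2}$, such that each density in the model is bounded above by one of them.

Let $\thetab$ be the true parameter. If $p\le\bar p$ is a density with $H(p,p_\thetab)\ge s$, then $H(\bar p,p)\le1/n$, and the Cauchy--Schwarz inequality gives
\[
\int\sqrt{\bar p\,p_\thetab}\,d\nu\le1-\frac{s^2}2+\frac1n.
\]
Markov's inequality for the square root of the likelihood ratio and a union bound yield
\[
\Pr\nolimits_\thetab\{H(p_{\hat\thetab},p_\thetab)\ge s\}\le\exp(Kn^\eta+1-ns^2/2).
\]
Integrating this bound, we obtain
\begin{align}\label{hell}
\sup_{\thetab\in\Theta}E_\thetab H^2(p_{\hat\thetab},p_\thetab)\le Kn^{-1+\eta}.
\end{align}

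\paragraph{Step 4: from the density to the mode.}
Let $\thetab\in\Theta_1$. Since $C>0$ and the covariance matrix of $\xb$ is nonsingular, there is $y_*\in\mathbb R$ such that the measure $\nu_*(d\xb)=\Pr(\log C>y_*,\ \xb\in d\xb)$ is not concentrated on an affine hyperplane. Put $J_0=[y_*-1,y_*]$ and
\[
\Delta_\xb(y)=f_{\hat\thetab}(y\mid\xb)-f_\thetab(y\mid\xb),\qquad
d(\xb)=\int_{J_0}|\Delta_\xb(y)|\,dy\le2.
\]
Then
\begin{align}\label{L1}
\int d(\xb)\,\nu_*(d\xb)\le\int|p_{\hat\thetab}-p_\thetab|\,d\nu\le2H(p_{\hat\thetab},p_\thetab).
\end{align}

The functions $z\mapsto\int_{y_*}^z\Delta_\xb(w)\,dw$ are entire, uniformly bounded on every compact set, and bounded by $d(\xb)$ on $J_0$. Apply the two-constants theorem in a large disc with the segment $J_0$ removed. As the radius tends to infinity, the harmonic measure of $J_0$ tends to one uniformly on bounded sets. Together with Cauchy's estimate, this shows that for each bounded interval $J$,
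\begin{align}\label{cont}
\sup_J|\Delta_\xb'|\le K\,d(\xb)^{1-\eta}.
\end{align}

Let $m=\alpha_0+\xb^\top\betab$ and $\hat m=\hat\alpha_0+\xb^\top\hat\betab$. Both lie in a fixed bounded interval $J$, and $\hat m$ maximizes $f_{\hat\thetab}(\cdot\mid\xb)$. By \eqref{flat},
\[
c|\hat m-m|^{q+1}\le f_\thetab(m\mid\xb)-f_\thetab(\hat m\mid\xb)
\le\Delta_\xb(\hat m)-\Delta_\xb(m)\le|\hat m-m|\sup_J|\Delta_\xb'|.
\]
Hence $|\hat m-m|\le Kd(\xb)^{(1-\eta)/q}$ by \eqref{cont}. Concavity and \eqref{L1} now give
\[
\int\big|\hat\alpha_0-\alpha_0+\xb^\top(\hat\betab-\betab)\big|\,\nu_*(d\xb)
\le KH(p_{\hat\thetab},p_\thetab)^{(1-\eta)/q}.
\]
By the choice of $y_*$, the left side is a norm of $(\hat\alpha_0-\alpha_0,\hat\betab-\betab)$, so it is at least $c|\hat\alpha_0-\alpha_0|$. Taking expectations and using \eqref{hell}, we conclude that
\[
E_\thetab|\hat\alpha_0-\alpha_0|\le Kn^{-(1-\eta)^2/(2q)}\le Kn^{-1/(2q)+\eta},
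\]
uniformly over $\Theta_1$. \qed

\end{document}
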